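# Parameter-free Importance Sampling for Finite Sums: The Price of Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods reach their best rates on a sum of $n$ smooth functions by sampling each summand according to its smoothness constant $L_i$. We determine what it costs to learn this sampling distribution during the run. Our starting point is the estimator of Bystrov et al., who measure curvature by evaluating one random sample at two consecutive iterates. For convex summands, put $K_i=R\sqrt{L_i/\varepsilon}$, where $R$ bounds the distance to a solution. Let $H$ be the largest $k$ such that $k$ of the numbers $K_i$ are at least $k$. Up to logarithmic factors and an additive $n$, the complexity with unknown constants is $\sum_iK_i+nH$. The second term is absent when the constants are known. In terms of $\kappa=R^2\sum_iL_i/\varepsilon$, the optimal complexity is $\widetilde\Theta(\sqrt{n\kappa}+n\kappa^{1/3})$. Thus importance sampling can be learned, but at a polynomial price. We also give upper and lower bounds for non-convex sums.

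## 1 Introduction

Many learning problems amount to minimizing a sum of losses, one per example or per client. We study
$$\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^nf_i(x),\tag{1}$$
where $\nabla f_i$ is $L_i$-Lipschitz, and we count evaluations of individual summands. Write $\Lambda=\sum_iL_i$. For an empirical risk the factor $1/n$ is absorbed into $f_i$, so $\Lambda$ is the average smoothness constant of the losses.

Under uniform sampling, the usual rates of variance-reduced methods depend on $n\max_iL_i$. Importance sampling replaces this quantity by $\Lambda$, which can be $n$ times smaller. However, it requires $n$ problem-dependent constants as input.

Parameter-free (PF) methods estimate such constants along the trajectory. Bystrov, Medyakov, Bylinkin and Beznosikov [1] do this when the gradient is seen only through one random probe. They take a normalized step, repeat the *same* probe at the new point, and use the resulting difference quotient as a smoothness estimate. Their probe is a finite difference in a random direction, and the estimates set a stepsize and a smoothing radius.

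In (1) the natural probe is a random summand, and the estimates can set the sampling distribution. This creates a feedback loop. A summand that has looked flat is sampled rarely, so the method is slow to notice when it becomes stiff. We therefore ask *whether the rates of importance sampling can be attained without knowing the constants and, if not, what the best rate is*.

## 2 Related Work and Contribution

### 2.1 Related Work

Let $\kappa=\Lambda R^2/\varepsilon$ in the convex case. In the non-convex case let $\nu=\Lambda\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap and the goal is $\|\nabla f(x)\|\le\varepsilon$.

**Importance sampling.** With known constants, Prox-SVRG depends on $\Lambda$ [2], and accelerated methods need $\widetilde O(n+\sqrt{n\kappa})$ queries [3]. The finer dependence on $\sum_i\sqrt{L_i}$ appears in [4]. For non-convex sums, recursive estimators [5, 6] combined with importance sampling need $O(n+\sqrt n\,\nu)$ queries [7].

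**Parameter-free optimization.** Secant estimates of smoothness are used in [8, 9, 10], on which [1] builds. Adaptive variance-reduced methods [11, 12, 13] sample uniformly. Their bounds depend on a common smoothness constant, and they are no better than those of full-gradient methods when one summand dominates.

**Lower bounds.** The bound $\Omega(\sqrt{n\kappa})$ is due to [14], and hard non-convex chains to [15]. Carmon et al. [16] hide the links of a chain among $n$ functions to bound the cost of minimizing their *maximum*. We apply this device to sums.

**Combined approaches.** The closest algorithms are those of Schmidt et al. [17, 18]. They estimate each $L_i$ by line search and sample according to the estimates, without a rate for this adaptive scheme. Zhao, Lyu and Kolar [19] learn the distribution by online learning, and their rates involve the regret of the learner. We know of no earlier bound in terms of $\Lambda$ alone that improves on full-gradient methods when the constants are unknown. We also know of no earlier separation between known and unknown constants.

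### 2.2 Contribution

- We give a PF method for convex sums that is *optimal for every list of constants*, up to logarithmic factors and an additive $n$.
- We give a method for non-convex sums that needs no smoothness information. It is *optimal for $\nu\le n$*, and for $\nu\ge n$ it matches the rate of [7] with known constants.
- We prove that *the price of adaptation is polynomial*, even for randomized methods that know the constants up to a permutation.

The table omits logarithms in the convex row and assumes that $\kappa$ and $\nu$ exceed an absolute constant.

| | $L_i$ known | $L_i$ unknown, earlier | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Convex | $n+\sqrt{n\kappa}$ | $n\sqrt\kappa$ | $n\kappa^{1/3}+\sqrt{n\kappa}$ | $n\kappa^{1/3}+\sqrt{n\kappa}$ |
| Non-convex | $n+\sqrt n\,\nu$ | $n\nu$ | $n\sqrt\nu+\sqrt n\,\nu$ | $n\sqrt\nu$ |

## 3 Preliminaries

Norms are Euclidean. We sort the constants as $L_{(1)}\ge\dots\ge L_{(n)}$ and set $L_{(k)}=0$ for $k>n$. We also use
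$$L_{1/2}=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2\in\Big[\frac\Lambda{n^2},\frac\Lambda n\Big].$$

**Oracle.** A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Our algorithms use only the gradients. Our lower bounds allow arbitrary query points.

**LMO.** As in [1], a normalized direction is written $\operatorname{lmo}(v)=-v/\|v\|$. For $v=0$ it is any unit vector.

**Assumption 1.** Each $f_i$ has an $L_i$-Lipschitz gradient on $\mathbb R^d$, with $L_i>0$.

The algorithms are given neither these constants nor their sum.

**Assumption 2.** A number $\Delta>0$ with $f(x^0)-\inf f\le\Delta$ is available.

This is needed only in the non-convex case. For nonnegative losses one can take $\Delta=f(x^0)$, as in [1].

**Assumption 3.** Each $f_i$ is convex, and $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

This is needed only in the convex case, and $R$ is not an input.

## 4 Main Results

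**Motivation.** One could run a known method with guessed constants and restart whenever a guess is refuted. This has two defects. Guesses may be refuted one at a time, which forces many restarts. A wrong guess also affects the analysis at iterations where its summand is not sampled, and there it goes unnoticed. We need estimates whose *total* error over the run is controlled.

**Our estimators.** For a step from $x^t$ to $x^{t+1}$, the analogue of the estimator in [1] is
$$\widehat L_j^t=\frac{\|\nabla f_j(x^{t+1})-\nabla f_j(x^t)\|}{\|x^{t+1}-x^t\|}\le L_j.$$
We keep a record $m_j^t$ for each summand, initially zero, and put $M^t=\sum_jm_j^t$. After the step we draw one index $i$ from $p^t$ and update only its record:
$$\boxed{\;p_j^t=\frac1{2n}+\frac{m_j^t}{2M^t},\qquad m_i^{t+1}=\max\{m_i^t,\widehat L_i^t\}.\;}\tag{2}$$
If $M^t=0$, then $p^t$ is uniform. The next bound includes the unsampled summands and does not grow with the length of the run.

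**Lemma 1.** Under Assumption 1, $\ \mathbb E\sum_t\sum_{j=1}^n(\widehat L_j^t-m_j^t)_+\le2n\Lambda$.

**Algorithm and theoretical analysis.** `AdaSIS` (ADAptive Secant Importance Sampling) uses the recursive estimator of [5, 6] and clips each difference at its current record. Clipping controls the variance. Since all steps have the same length, Lemma 1 controls the bias.

**Algorithm 1 (`AdaSIS`).** Input: $x^0,\Delta,\varepsilon$. For $P=1,2,4,\dots$:

1. Start from $x^0$ with all $m_j^0=0$ and with $\gamma=8\Delta/(nP\varepsilon)$.
2. For $t=0,\dots,nP-1$:
   - If $n$ divides $t$, reset $v^t=\nabla f(x^t)$.
   - Set $x^{t+1}=x^t+\gamma\operatorname{lmo}(v^t)$ and draw $i\sim p^t$.
   - Let $\bar q_i$ be the projection of $\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ onto the centered ball of radius $\gamma m_i^t$.
   - Set $v^{t+1}=v^t+\bar q_i/p_i^t$ and update the record by (2).
3. Draw $\widehat x$ uniformly from $x^0,\dots,x^{nP-1}$. If $\|\nabla f(\widehat x)\|\le\varepsilon$, return it.

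**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 returns a point with $\|\nabla f(\widehat x)\|\le\varepsilon$. Its expected number of queries is
$$O\big(n+n\sqrt\nu+\sqrt n\,\nu\big),\qquad\nu=\Lambda\Delta/\varepsilon^2 .$$

**Discussion.** The bound has no logarithms and does not depend on an initial guess. For $1\le\nu\le n$ it suffices to reach $P\asymp\sqrt\nu$. The distance travelled between full gradients is then of order $\sqrt{\Delta/\sum_iL_i}$. This is the stepsize rule of [1], with the sum taken over summands instead of iterations.

### 4.1 Results for convex objectives

For convex summands we use the same-sample difference as a test on two points $u,u'$:
$$\|\nabla f_i(u')-\nabla f_i(u)\|^2\le m_i\langle\nabla f_i(u')-\nabla f_i(u),\,u'-u\rangle.\tag{3}$$
A failed test proves that $L_i>m_i$. The records now have a common floor $\lambda$. Initially $\lambda=m_1=\dots=m_n=\xi$ for some $\xi>0$. Given a number $P$ of outer iterations, a failure is handled as follows.

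**`Raise`$(i)$.** Double $m_i$. Then, while
$$\#\{j:m_j>\lambda\}>P\qquad\text{or}\qquad\sum_j\sqrt{m_j/\lambda}>2n,$$
double $\lambda$ and replace every $m_j$ by $\max\{m_j,\lambda\}$.

**Lemma 2.** Under Assumptions 1 and 3, we always have $\lambda\le\max\{\xi,2L_{(P+1)},4L_{1/2}\}$. At most $(P+1)\log_2(2+2\Lambda/\xi)$ tests fail.

The number of failures is therefore comparable to the number of outer iterations, so we can afford to repeat an iteration after each failure. The outer loop is an accelerated proximal point method [20, 21] with parameter $\lambda$. For a center $y$ and a tuple of points $u=(u_1,\dots,u_n)$, define
$$x(u)=y-\frac1\lambda\sum_i\nabla f_i(u_i),\qquad\mathcal R(u)^2=\sum_im_i\|x(u)-u_i\|^2 .$$
We accept $x(u)$ as an approximate proximal point when
$$\sum_i\langle\nabla f_i(x(u))-\nabla f_i(u_i),\,x(u)-u_i\rangle\le\frac\lambda2\|x(u)-y\|^2.\tag{4}$$

The routine `Sweep`, given in Appendix C, performs one inexact augmented Lagrangian step [22]. It replaces each $f_i$ by an envelope that is $m_i$-smooth *whether or not the record is correct*. This makes unnoticed errors in the records harmless.

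**Lemma 3.** Let Assumptions 1 and 3 hold. Suppose that all $m_i\ge\lambda$, that $\sum_i\sqrt{m_i/\lambda}\le2n$, and that $\mathcal R(u)>0$. Then `Sweep`$(u)$ makes $O(n\log^2(2n))$ queries in expectation. It either reports a failed test or returns $u'$ with $\mathcal R(u')\le\frac{11}{16}\mathcal R(u)$.

**Algorithm 2 (`AccSIS`, ACCelerated Secant Importance Sampling).** Input: $x^0$, an integer $P\ge1$, and $\xi>0$. Set $w^0=x^0$ and $\lambda=m_1=\dots=m_n=\xi$. For $k=0,\dots,P-1$:

1. Set $\alpha_k=2/(k+2)$ and $y=(1-\alpha_k)x^k+\alpha_kw^k$.
2. Set $u=(y,\dots,y)$.
3. While (4) is false, replace $u$ by `Sweep`$(u)$. If a test fails for summand $i$, call `Raise`$(i)$ and go back to Step 2.
4. Set $x^{k+1}=x(u)$ and $w^{k+1}=w^k+(x^{k+1}-y)/\alpha_k$.

Return $x^P$.

**Theorem 2.** Under Assumptions 1 and 3, Algorithm 2 makes $O\big(nP\log^4(2n+\Lambda/\xi)\big)$ queries in expectation. With probability one,
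$$f(x^P)-f(x^*)\le\frac{2R^2}{(P+1)^2}\max\big\{\xi,\ 2L_{(P+1)},\ 4L_{1/2}\big\}.$$

**Discussion.** With about $P$ passes over the data, the $P$ stiffest summands enter only through $L_{1/2}$. The corresponding bound for uniform sampling is $L_{(1)}R^2/P^2$.

Any $\xi\le L_{1/2}$ disappears from the error bound and affects only the logarithm. One such value is $n^{-2}\|\nabla f(x')-\nabla f(x^0)\|/\|x'-x^0\|$, for any $x'$ at which this is positive.

## 5 Lower Bounds

In this section the algorithm may know the sorted list of constants. It does not know which constant belongs to which summand. The letters $c,C$ denote positive absolute constants.

**Theorem 3.** Fix $L_{(1)}\ge\dots\ge L_{(n)}>0$, $R>0$ and an integer $P\ge1$, and let $d$ be sufficiently large. Consider any randomized algorithm that makes at most $nP$ queries. There is an instance satisfying Assumptions 1 and 3, with these constants in some order, on which its output $\widehat x$ satisfies
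$$f(\widehat x)-f(x^*)\ge\frac{cR^2}{P^2}\max\Big\{L_{(8P)},\ \max_{1\le s\le n}\frac{s^2}{n^2}L_{(s)}\Big\}$$
with probability at least $1/4$. The inner maximum is at least $L_{1/2}/\log^2(en)$.

**Theorem 4.** Fix $\Lambda,\Delta,\varepsilon$ with $\nu\ge C$, and let $d$ be sufficiently large. Consider any randomized algorithm that makes at most $cn\sqrt\nu$ queries. There is an instance satisfying Assumptions 1 and 2, with $\sum_iL_i\le\Lambda$, on which $\|\nabla f(\widehat x)\|>\varepsilon$ with probability at least $1/4$.

By Markov's inequality, both theorems also bound the expected cost of methods that always succeed.

**Corollary 1.** Let $K_i=R\sqrt{L_i/\varepsilon}$, and let $H$ be the largest $k\ge0$ such that $k$ of these numbers are at least $k$. Put $T^*=\sum_iK_i+nH$. Then $O((n+T^*)\log^4(2n))$ queries suffice for accuracy $\varepsilon$. If $T^*\ge Cn\log(en)$, then $\Omega(T^*/\log(en))$ queries are necessary.

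*Proof.* For the upper bound, use Theorem 2 with $\xi=L_{1/2}$ and $P=\lceil3(H+1+\sum_iK_i/n)\rceil$. Note that $R^2L_{(H+1)}<\varepsilon(H+1)^2$.

For the lower bound, use Theorem 3 with $P=\lfloor c'\max\{H,\sum_iK_i/(n\log(en))\}\rfloor$ and a small constant $c'$. If the maximum is $H$, then $8P\le H$, so $R^2L_{(8P)}\ge\varepsilon H^2$. Otherwise use the last sentence of Theorem 3. ∎

**Corollary 2.** Over convex instances with $\sum_iL_i\le\Lambda$, and for $\kappa\ge C$, the complexity is $n\kappa^{1/3}+\sqrt{n\kappa}$ up to a factor $O(\log^4(2n))$.

*Proof.* We have $L_{(P+1)}\le\Lambda/P$. Hence Theorem 2 with $\xi=\Lambda/n$ gives error $O\big(\Lambda R^2(P^{-3}+n^{-1}P^{-2})\big)$. Theorem 3 gives the same order. If $8P\le n$, apply it with $8P$ constants equal to $\Lambda/(16P)$ and the rest equal to $\Lambda/(2n)$. Otherwise take all constants equal to $\Lambda/n$. ∎

For example, at $\kappa=n$ the complexity is $\widetilde O(n)$ with known constants and $\widetilde\Theta(n^{4/3})$ without them. The earlier bound without them was $O(n^{3/2})$.

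## 6 Conclusion

Evaluating one sample at two consecutive points is enough to learn importance sampling at the best possible cost, up to logarithms. In the convex case this cost is $H$ additional passes over the data.

Our results are theoretical and have three limitations. Algorithm 2 stores $O(n)$ vectors and loses logarithmic factors. The lower bounds require high dimension. For non-convex sums with $\nu>n$, we do not prove that the term $\sqrt n\,\nu$ is necessary.

## Appendix A. Notation and Useful Equations

For tuples of vectors put $\langle a,b\rangle_m=\sum_im_i\langle a_i,b_i\rangle$, with norm $\|\cdot\|_m$. An $L$-smooth function $\phi$ satisfies
$$\phi(b)\le\phi(a)+\langle\nabla\phi(a),b-a\rangle+\tfrac L2\|b-a\|^2.\tag{Sm}$$
If it is also convex, then [23, Theorem 2.1.5]
$$\phi(b)\ge\phi(a)+\langle\nabla\phi(a),b-a\rangle+\tfrac1{2L}\|\nabla\phi(b)-\nabla\phi(a)\|^2.\tag{Co}$$
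Adding (Co) to its copy with $a$ and $b$ exchanged shows that (3) holds whenever $m_i\ge L_i$.

For convex $\phi$, the Moreau envelope $z\mapsto\min_\zeta\{\phi(\zeta)+\frac m2\|z-\zeta\|^2\}$ is convex and $m$-smooth. Its gradient is $m(z-\zeta)$, where $\zeta$ is the minimizer.

## Appendix B. Proofs for Algorithm 1

**Proof of Lemma 1.** Let $\mathbb E_t$ be the expectation conditional on everything before the draw at step $t$. The point $x^{t+1}$ is already determined at that time. Hence
$$\mathbb E_t[M^{t+1}-M^t]=\sum_jp_j^t(\widehat L_j^t-m_j^t)_+\ge\frac1{2n}\sum_j(\widehat L_j^t-m_j^t)_+ .$$
Sum over $t$ and use $0\le M^t\le\Lambda$. ∎

**Proof of Theorem 1.** Fix $P$ and put $\rho=n\gamma$. At step $t$, let $q_j=\nabla f_j(x^{t+1})-\nabla f_j(x^t)$ for every $j$, and let $\bar q_j$ be its clipped version. Between resets, the error $v^t-\nabla f(x^t)$ changes by
$$\Big(\frac{\bar q_i}{p_i^t}-\sum_j\bar q_j\Big)-\sum_j(q_j-\bar q_j).$$
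The first term is a martingale difference. Its conditional second moment is at most $\gamma^2\sum_j(m_j^t)^2/p_j^t\le2\gamma^2\Lambda^2$. The second term has norm at most $\gamma\sum_j(\widehat L_j^t-m_j^t)_+$.

Each error is a sum of fewer than $n$ such increments, and each increment affects fewer than $n$ errors. By Lemma 1,
$$\frac1{nP}\sum_t\mathbb E\|v^t-\nabla f(x^t)\|\le\sqrt{2n}\,\gamma\Lambda+\frac{n\gamma\cdot2n\Lambda}{nP}=\frac{\sqrt2\rho\Lambda}{\sqrt n}+\frac{2\rho\Lambda}P .$$

Since $f$ is $\Lambda$-smooth, (Sm) gives
$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|v^t-\nabla f(x^t)\|+\Lambda\gamma^2/2 .$$
Sum over $t$ and substitute $\rho=8\Delta/(P\varepsilon)$:
$$\mathbb E\|\nabla f(\widehat x)\|\le\frac\Delta{P\rho}+\frac{4\rho\Lambda}P+\frac{4\rho\Lambda}{\sqrt n}=\varepsilon\Big(\frac18+\frac{32\nu}{P^2}+\frac{32\nu}{P\sqrt n}\Big).$$

For $P\ge P^*=1+23\sqrt\nu+512\nu/\sqrt n$, this is at most $\varepsilon/4$. Each such run therefore fails with probability at most $1/4$, independently of earlier runs. A run costs at most $4nP$ queries and $P$ doubles, so the expected total is $O(nP^*)$. ∎

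## Appendix C. Proofs for Algorithm 2

**Proof of Lemma 2.** All records and the floor have the form $2^j\xi$, and none of them decreases. If $m_i>\lambda$, then $m_i$ was last changed by a failure of summand $i$. In that case $2\lambda\le m_i<2L_i$.

If `Raise` doubles $\lambda$ because of its first condition, then $\lambda<L_{(P+1)}$. If it does so because of the second, then
$$2n\sqrt\lambda<\sum_i\sqrt{m_i}\le n\sqrt\lambda+\sum_i\sqrt{2L_i},$$
so $\lambda<2L_{1/2}$. This proves the bound on $\lambda$.

Now fix a level $a=2^j\xi$ with $j\ge1$. Failures that double a record to $a$ concern distinct summands, and they require $a<2\Lambda$. After $P+1$ of them, `Raise` forces $\lambda\ge a$, and no more can occur. Summing over the levels gives the count. ∎

### The routine `Sweep`

Fix $y,\lambda,m,u$ as in Lemma 3. Write $x=x(u)$, $g_i=\nabla f_i(u_i)$, $r_i=x-u_i$ and $\mathcal R=\|r\|_m$. Put $N=\sum_i\sqrt{m_i/\lambda}$, so that $n\le N\le2n$ and $\sum_im_i\le\lambda N^2$. Define
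$$\phi_i(z)=\min_\zeta\Big\{f_i(\zeta)+\langle g_i,z-\zeta\rangle+\frac{m_i}2\|z-\zeta\|^2\Big\},\qquad Z_i(\zeta)=\zeta+\frac{\nabla f_i(\zeta)-g_i}{m_i}.$$
By Appendix A, $\phi_i$ is convex and $m_i$-smooth. The minimizer in its definition is the unique solution of $Z_i(\zeta)=z$. Therefore
$$\nabla\phi_i(Z_i(\zeta))=\nabla f_i(\zeta),\qquad Z_i(u_i)=u_i.\tag{5}$$

Let $z^*$ minimize $\Phi(z)=\sum_i\phi_i(z)+\frac\lambda2\|z-y\|^2$. By (5),
$$\|\nabla\Phi(x)\|=\Big\|\sum_i\big(\nabla\phi_i(x)-\nabla\phi_i(u_i)\big)\Big\|\le\sum_im_i\|r_i\|\le\sqrt\lambda N\mathcal R .$$
So the ball $\mathcal B$ with center $x$ and radius $\varrho=N\mathcal R/\sqrt\lambda$ contains $z^*$. It also contains every $u_i$. Set $J=\lceil6\log_2(6n)\rceil$ and $\delta=2^{1-J}\varrho$.

**`Invert`$(i,z)$, for $z\in\mathcal B$.** Start from $\zeta=u_i$. Make $J$ updates $\zeta^+=\zeta+\frac12(z-Z_i(\zeta))$, applying test (3) to each pair $\zeta,\zeta^+$. Return the last point.

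Put $\sigma=\zeta^+-\zeta$ and $q=\nabla f_i(\zeta^+)-\nabla f_i(\zeta)$. Then $z-Z_i(\zeta^+)=\sigma-q/m_i$. If the test passes, this vector has norm at most $\|\sigma\|=\frac12\|z-Z_i(\zeta)\|$. So, unless a test fails, the returned point satisfies
$$\|z-Z_i(\zeta)\|\le\delta,\qquad\|\nabla f_i(\zeta)-\nabla\phi_i(z)\|\le m_i\delta.\tag{6}$$

We minimize $\Phi$ by a non-uniform version of SSNM [24]. We claim no novelty for this solver, but we analyze it because its gradients are inexact. Let $p_i=\sqrt{m_i/\lambda}/N$ and $\theta_i=1/(2Np_i)\le1/2$.

**`Sweep`$(u)$.** Stop and report as soon as any test fails.

1. Set $z=b_1=\dots=b_n=x$.
2. Repeat $10nJ$ times:
   - Draw $i,j\sim p$ independently. With $a_l=b_l+\theta_l(z-b_l)$, let
   $$v=\sum_l\nabla\phi_l(b_l)+\big(\nabla\phi_i(a_i)-\nabla\phi_i(b_i)\big)/p_i .$$
   - Compute an approximation $\tilde v$ of $v$ using (6). The approximate gradients at the points $b_l$ are stored.
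   - Set $z^+=\arg\min_{\zeta\in\mathcal B}\{\langle\tilde v,\zeta\rangle+\frac\lambda2\|\zeta-y\|^2+\lambda N\|\zeta-z\|^2\}$.
   - Replace $b_j$ by $b_j+\theta_j(z^+-b_j)$, and replace $z$ by $z^+$.
3. For all $i$, set $u_i'=$ `Invert`$(i,z)$ and $e_i=x(u')-Z_i(u_i')$. If $\|e\|_m>\mathcal R/8$, go back to Step 1.
4. Apply test (3) to $u_i,u_i'$ for every $i$, and return $u'$.

**Proof of Lemma 3.** One trial, consisting of Steps 1–3, calls `Invert` $O(nJ)$ times, always at points of $\mathcal B$. It therefore costs $O(nJ^2)$ queries. We first show that a trial is the last one with probability at least $1/2$.

For this purpose, imagine that after a failed test `Invert` returns the exact point $Z_i^{-1}(z)$ and the trial continues. Then (6) always holds. The real trial agrees with this one until it stops.

*One iteration.* Define
$$D_l(b)=\phi_l(b)-\phi_l(z^*)-\langle\nabla\phi_l(z^*),b-z^*\rangle,$$
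and put $c_l=\nabla D_l(a_l)$, $q_l=\nabla\phi_l(a_l)-\nabla\phi_l(b_l)$ and $b_l^+=a_l+\theta_l(z^+-z)$. By (Sm), convexity and (Co), respectively,
$$\begin{aligned}
D_l(b_l^+)&\le D_l(a_l)+\theta_l\langle c_l,z^+-z\rangle+\tfrac12m_l\theta_l^2\|z^+-z\|^2,\\
D_l(a_l)&\le\langle c_l,a_l-z^*\rangle,\\
D_l(a_l)&\le D_l(b_l)+\langle c_l,a_l-b_l\rangle-\|q_l\|^2/(2m_l).
\end{aligned}$$
Add these with weights $1$, $\theta_l$, $1-\theta_l$ and divide by $\theta_l$. Since $m_l\theta_l=\lambda Np_l/2$ and $1-\theta_l\ge1/2$,
$$2Np_l\big(D_l(b_l^+)-D_l(b_l)\big)+D_l(b_l)\le\langle c_l,z^+-z^*\rangle+\frac{\lambda Np_l}4\|z^+-z\|^2-\frac{\|q_l\|^2}{2\lambda Np_l}.\tag{7}$$

Condition on the current state and let $\bar v=\mathbb Ev=\sum_l\nabla\phi_l(a_l)$. Then $\sum_lc_l=\bar v+\lambda(z^*-y)$. The optimality condition for $z^+$, tested at $z^*\in\mathcal B$, gives
$$\langle\tilde v+\lambda(z^*-y),z^+-z^*\rangle\le\lambda N\|z-z^*\|^2-\lambda(N+1)\|z^+-z^*\|^2-\lambda N\|z^+-z\|^2.\tag{8}$$
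We have $\mathbb E\|v-\bar v\|^2\le\sum_l\|q_l\|^2/p_l$ and $\mathbb E\langle\bar v-v,z-z^*\rangle=0$. By (6), $\|\tilde v-v\|\le3\lambda N^2\delta$. Young's inequality now yields
$$\mathbb E\langle\bar v-\tilde v,z^+-z^*\rangle\le\sum_l\frac{\|q_l\|^2}{2\lambda Np_l}+\frac{\lambda N}2\mathbb E\|z^+-z\|^2+\frac\lambda2\mathbb E\|z^+-z^*\|^2+\frac92\lambda N^4\delta^2.\tag{9}$$

Let $\Psi=2N\sum_lD_l(b_l)+\lambda(N+\frac12)\|z-z^*\|^2$. The point $b_l$ is replaced by $b_l^+$ with probability $p_l$, independently of $z^+$. Summing (7) over $l$ and using (8) and (9), we get
$$\mathbb E\Psi^+\le\Big(1-\frac1{2N+1}\Big)\Psi+\frac92\lambda N^4\delta^2 .$$

*One trial.* Initially $\Psi\le3\lambda N^3\varrho^2$, and the number of iterations is at least $2J(2N+1)$. At the end,
$$\mathbb E\|z-z^*\|^2\le3N^2\varrho^2e^{-2J}+9N^4\delta^2\le10N^4\delta^2 .$$
The function $\Phi$ is $2\lambda N^2$-smooth. By (6),
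$$\|e_i\|\le\|x(u')-z\|+\delta\le\frac{\|\nabla\Phi(z)\|}\lambda+(N^2+1)\delta\le2N^2\big(\|z-z^*\|+\delta\big).$$
Hence $\mathbb E\|e\|_m\le10\sqrt\lambda N^5\delta=20N^62^{-J}\mathcal R\le\mathcal R/16$. By Markov's inequality, the check in Step 3 passes with probability at least $1/2$. This proves the bound on the cost.

*Contraction.* Suppose that $u'$ is returned. Put $x'=x(u')$ and $s_i=(\nabla f_i(u_i')-g_i)/m_i$. Then
$$x'-u_i'=e_i+s_i,\qquad u_i'-u_i=(x'-x)+r_i-e_i-s_i,\qquad\sum_im_is_i=-\lambda(x'-x).$$
The tests in Step 4 give
$$\|s\|_m^2\le\langle s,u'-u\rangle_m=-\lambda\|x'-x\|^2+\langle s,r-e\rangle_m-\|s\|_m^2 .$$
Therefore $\|s\|_m\le\frac12\|r-e\|_m\le\frac9{16}\mathcal R$. It follows that $\mathcal R(u')=\|e+s\|_m\le\frac{11}{16}\mathcal R$. ∎

**Proof of Theorem 2.** *Cost.* Call each execution of Steps 2–3 of Algorithm 2 an attempt. During an attempt the records are fixed and satisfy the conditions of Lemma 3. Moreover, $\mathcal R(u)>0$ whenever (4) is false.

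Put $G=\|\nabla f(y)\|/\lambda$, $Q=1+\Lambda/\lambda$ and $\bar r=\max_i\|x(u)-u_i\|$. Initially $\mathcal R(u)\le2n\sqrt\lambda\,G$. After $t$ sweeps we therefore have $\bar r\le2n(11/16)^tG$. By smoothness,
$$\lambda G\le\lambda\|x(u)-y\|+\sum_iL_i\|u_i-y\|\le\lambda Q\big(\|x(u)-y\|+\bar r\big).$$
Once $\bar r\le G/(4Q^2)$, this gives $\|x(u)-y\|\ge3G/(4Q)$. The left side of (4) is then at most $\Lambda\bar r^2\le\lambda G^2/(16Q^3)$, so (4) holds.

An attempt thus contains $O(\log(2nQ))$ sweeps, where $Q\le1+\Lambda/\xi$. By Lemma 2 there are at most $P+(P+1)\log_2(2+2\Lambda/\xi)$ attempts. Together with Lemma 3, this gives the stated cost.

*Error.* Let $x^+=x(u)$ satisfy (4). By convexity of each summand, every $\bar x$ satisfies
$$\begin{aligned}
f(x^+)-f(\bar x)&\le\sum_i\langle\nabla f_i(x^+)-\nabla f_i(u_i),x^+-u_i\rangle+\lambda\langle y-x^+,x^+-\bar x\rangle\\
&\le\frac\lambda2\big(\|y-\bar x\|^2-\|x^+-\bar x\|^2\big).
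\end{aligned}$$
Let $\lambda_k$ be the floor at the end of iteration $k$, and let $E_k=f(x^k)-f(x^*)$. Taking $\bar x=(1-\alpha_k)x^k+\alpha_kx^*$ gives
$$\frac{E_{k+1}}{\lambda_k\alpha_k^2}+\frac12\|w^{k+1}-x^*\|^2\le\frac{(1-\alpha_k)E_k}{\lambda_k\alpha_k^2}+\frac12\|w^k-x^*\|^2 .$$
We have $\alpha_0=1$. For $k\ge1$ we have $\lambda_k\ge\lambda_{k-1}$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. The inequalities telescope to $E_P\le2\lambda_{P-1}R^2/(P+1)^2$, and Lemma 2 completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

Take $x^0=0$. Let $v_1,\dots,v_h$ be a uniformly random orthonormal system in $\mathbb R^d$. Independently, let $\pi(1),\dots,\pi(h)$ be independent and uniform on $\{1,\dots,s\}$, where $s\le n$. Our instances have the form
$$f_i=f_0+\sum_{k:\ \pi(k)=i}\psi_k .$$
Here $f_0$ is deterministic. The *link* $\psi_k$ is determined by $v_{k-1}$ and $v_k$, and $\psi_1$ by $v_1$ alone. For a parameter $\eta>0$, say that $x$ *misses* $v_k$ if $|\langle v_k,x\rangle|\le\eta\|x\|$.

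**Lemma 4.** Suppose that, for $k\ge2$, both $\psi_k$ and $\nabla\psi_k$ vanish at every point that misses $v_{k-1}$ and $v_k$. Let $T\le sh/8$ and $d\ge h+12(T+1)h/\eta^2$. Then the output of any algorithm with at most $T$ queries misses $v_h$ with probability at least $1/4$.

*Proof.* Fix the internal randomness of the algorithm. Run it against an auxiliary oracle with a counter $k$, initially zero. On a query $(i,x)$, this oracle first increases $k$ by one if $k<h$ and $i=\pi(k+1)$. It then answers with all links of index greater than $k$ removed. If $x$ misses every $v_j$ with $j$ above the old counter, this answer equals the true one.

While the counter equals $k$, the auxiliary run is determined by $\pi$ and $v_1,\dots,v_k$. Given these, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-h$. By Chebyshev's inequality, the next point fails to miss $v_j$ with probability at most $1/(\eta^2(d-h))$. Take a union bound over $j$, the queries and the output. With probability at least $11/12$, the two runs coincide and the output misses all vectors above the final counter.

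Call $k\in\{0,\dots,h-1\}$ *quick* if the counter reaches $k$ and leaves it within $s/2$ further queries. Condition on all the vectors and on $\pi(1),\dots,\pi(k)$. Until the counter leaves $k$, the queried indices follow a fixed sequence, while $\pi(k+1)$ is still uniform. So $k$ is quick with probability at most $1/2$.

Reaching $h$ within $sh/8$ queries requires at least $3h/4$ quick values. By Markov's inequality this has probability at most $2/3$. The claim follows because $1/3-1/12=1/4$. ∎

By averaging, for each algorithm the conclusion also holds on some fixed instance.

**Proof of Theorem 3.** Put $\tau=1/(8h)$ and $\omega(x)=\frac\beta2\|x\|^2$, where $0<\beta\le1/(8nh^3)$. Let $\chi(t)=\max_{0\le a\le1}(at-a^2/2)$. With $z_0=1$ and $z_k=\langle v_k,x\rangle$, define
$$f_0=h\omega,\qquad\psi_k(x)=\chi\big(z_{k-1}-z_k-\tau-\omega(x)\big).$$
The term $\omega$ inside $\chi$ hides the links from distant queries. Indeed, for $\eta=\sqrt{\tau\beta/2}$ we have $\tau+\omega(x)\ge2\eta\|x\|$. Since $\chi$ and $\chi'$ vanish on $(-\infty,0]$, Lemma 4 applies.

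*Convexity.* The function
$$\omega+\psi_k=\max_{0\le a\le1}\big\{a(z_{k-1}-z_k-\tau)+(1-a)\omega-a^2/2\big\}$$
is convex. Each summand has at most $h$ links, so each $f_i$ is convex.

*Smoothness.* Let $a_1=-v_1$ and $a_k=v_{k-1}-v_k$ for $k\ge2$, so that $\sum_ka_ka_k^\top\preceq4I$. Let $A$ be the set of links whose argument is positive at $x$. The gradient of $f_i$ is locally Lipschitz, and almost everywhere
$$\nabla^2f_i(x)\preceq h\beta I+\sum_{k\in A}(a_k-\beta x)(a_k-\beta x)^\top .$$
If $1\in A$, then $\|a_1-\beta x\|^2=1-2\beta(\langle a_1,x\rangle-\omega(x))\le3$.

Each $k\in A'=A\setminus\{1\}$ satisfies $\langle a_k,x\rangle>\omega(x)$. Squaring and summing gives $|A'|\beta^2\|x\|^2\le16$. The terms with $k\in A'$ therefore sum to at most $(2\cdot4+2\cdot16)I$. Thus every $f_i$ is $44$-smooth. A summand without links is $h\beta$-smooth.

*Gap.* All links vanish at $x^\circ=\sum_kv_k$, so $f(x^\circ)=nh\,\omega(x^\circ)\le1/(16h)$. Since $f\ge nh\,\omega$, every minimizer has norm at most $\sqrt h$.

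Let $x$ miss $v_h$. If $\omega(x)>\tau$, then $f(x)\ge1/(8h)$. Otherwise $z_h\le(\tau+\omega(x))/2\le1/8$, and Jensen's inequality gives
$$f(x)\ge h\,\chi\Big(\frac{1-z_h}h-2\tau\Big)\ge h\,\chi\Big(\frac5{8h}\Big)\ge\frac1{8h}.$$
In both cases $f(x)-\min f\ge1/(16h)$.

*Scaling.* Replace $f_i(x)$ by $\frac{LR^2}{44h}f_i(\sqrt h\,x/R)$. The minimizers now have norm at most $R$, and the gap is at least $LR^2/(704h^2)$. Summands with links are $L$-smooth. The others are $L_{(n)}$-smooth if $\beta$ is small enough. We use two choices of parameters.

- If $8P\le n$, take $s=n$, $h=8P$ and $L=L_{(8P)}$. At most $8P$ summands have links.
- For any $s\le n$, take $h=\lceil8nP/s\rceil\le9nP/s$ and $L=L_{(s)}$. At most $s$ summands have links.

In both cases $nP\le sh/8$, and Assumption 1 holds with the given constants in some order. Lemma 4 gives the two terms of the bound.

Finally, $\sum_s\sqrt{L_{(s)}}\le\log(en)\max_ss\sqrt{L_{(s)}}$, which proves the last claim. ∎

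**Proof of Theorem 4.** We adapt the chain and the soft projection of [15]. Fix smooth nondecreasing functions $U$ and $W$ with the following properties:

- $U=0$ on $(-\infty,\frac12]$ and $U=1$ on $[1,\infty)$;
- $0\le W\le4$, $W'\ge1$ on $[-1,1]$, and $W'=0$ outside $[-2,2]$.

For $B\ge1$ let $\varphi(x)=x/\sqrt{1+\|x\|^2/B^2}$. With $z_0=1$ and $z_k=\langle v_k,\varphi(x)\rangle$, define
$$f_0(x)=\frac{\sqrt{1+\|x\|^2}}{6n},\qquad\psi_k=U(-z_{k-1})W(-z_k)-U(z_{k-1})W(z_k).$$
Take $s=n$ and $\eta=1/(2B)$. If $x$ misses $v_k$, then $|z_k|<1/2$. So Lemma 4 applies.

The first two derivatives of $U$, $W$ and $\varphi$ are bounded by absolute constants. Hence the smoothness constants of the summands add up to at most $C_1h$. Also $f(0)-\inf f\le8h$.

Write $\sum_k\psi_k=\Gamma(z)$. Each $\partial_k\Gamma$ is bounded by an absolute constant and vanishes for $|z_k|>2$. Hence $|\langle\nabla\Gamma(z),z\rangle|\le C_2h$ for some $C_2\ge1$. Set $B=18C_2h$.

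Let $x$ miss $v_h$, and let $k\ge1$ be the first index with $|z_k|<1$. Every link is nonincreasing in both arguments, and $|z_{k-1}|\ge1$. Therefore $\partial_k\Gamma\le-1$. There are two cases.

- If $\|x\|\le B$, the Jacobian of $\varphi$ is symmetric with eigenvalues at least $2^{-3/2}$. So $\|\nabla f(x)\|\ge2^{-3/2}-1/6>1/18$.
- If $\|x\|>B$, this Jacobian maps $x$ to $\varphi(x)/(1+\|x\|^2/B^2)$. So the radial derivative of $f$ is at least $1/(6\sqrt2)-C_2h/B>1/18$.

Replace $f_i(x)$ by $af_i(x/b)$, with $a=\Delta/(8h)$ and $b=a/(18\varepsilon)$. The initial gap is then at most $\Delta$, and $\|\nabla f\|>\varepsilon$ at every point that misses $v_h$. The smoothness constants add up to at most $2592\,C_1h^2\varepsilon^2/\Delta$. This is at most $\Lambda$ for $h=\lfloor\sqrt{\nu/(2592\,C_1)}\rfloor$. Lemma 4 with $T\le nh/8$ completes the proof. ∎
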